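# Principal Component Analysis in Very High-Dimensional Spaces with Many Components and Few Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study when the nonzero loadings of each of the first $K$ principal components can be identified, assuming only that every variable has $m>2$ bounded moments. The covariance matrix need not have a factor structure, and the dimension, the sparsity and $K$ may all diverge. We give a procedure that has the oracle property once the product of the eigenvalue gap and the smallest nonzero loading exceeds an explicit threshold, and we prove a lower bound for all procedures. The bounds agree up to constants when $K$ is bounded, and for arbitrary $K$ when the nonzero loadings are bounded away from zero. In general they differ by a factor of at most $\sqrt{\log (eK)}$. The threshold changes form at $m=4$. One of its terms does not involve the dimension, and is needed with two factors but not with one.

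*Key words and phrases:* Eigenvectors, heavy tails, minimax lower bound, oracle property, sparse principal component analysis, variable selection.

## 1. Introduction

Suppose that $X^1,\dots,X^n$ are independent copies of a centered random vector $X\in\mathbb R^d$. Its covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ and orthonormal eigenvectors $\beta_1,\dots,\beta_d$. When the first $K$ eigenvectors are sparse, one wants to find the sets $\mathcal J(j)=\{\ell:\beta_{j\ell}\neq0\}$, $j\le K$. A procedure has the oracle property if it finds them with probability tending to one and behaves, to first order, like an estimator that is given these sets.

Lee, Lee, and Park (2012, Theorem 2) established this property for variance screening followed by penalized principal component analysis (PCA). They assume a factor model with spherical noise, $d=O(n^c)$, and more than $4(c+1)$ moments. The number of variables that load on some factor must be $o(n^{1/4})$. They also hold fixed $K$, the bound $q$ on the sizes of the $\mathcal J(j)$, and the lower bound $\delta$ on the nonzero loadings. Their penalty weights are justified when the eigenvalue gap $\gamma$ is at least a negative power of $\log n$.

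We replace these restrictions by one inequality. Let each variable have $m>2$ moments, let $\omega$ be the permitted error probability, and put $x_0=\log(d/\omega)$ and $x_1=\log(K/\omega)$. Define

$$
\rho=\begin{cases}\sqrt q\,(x_0/n)^{1-2/m}+q\,(x_1/n)^{1-2/m}, & 2<m\le4,\\[3pt] q^{1/(m-2)}\big\{\sqrt{x_0/n}+\sqrt{qx_1/n}\big\}, & m\ge4,\end{cases}
\qquad \Lambda=\min\Big\{\sqrt{\log(eK)},\ \frac{\sqrt q}{\delta}\Big\}. \tag{1.1}
$$

We show that $\gamma\delta\ge C\Lambda\rho$ suffices for finding all $K$ sets and that $\gamma\delta\ge c\rho$ is necessary. The constants depend only on $m$. In particular, with fixed $q,\delta,\gamma$, any $m>2$ is enough and $\log d$ may be proportional to $n$.

The closest later results concern the union of the $\mathcal J(j)$, whose size $s$ can be as large as $Kq$. For sub-Gaussian data, Lei and Vu (2015) showed that the semidefinite program of Vu et al. (2013) selects this union if $\gamma\delta\gtrsim s\sqrt{\log d/n}$ and a limited correlation condition holds. Gu, Wang, and Liu (2014) removed the correlation condition. They instead bound from below the nonzero entries of the projection matrix, which are quadratic in the loadings. Yang, Balasubramanian, and Liu (2017) obtained the estimation rate $s\sqrt{\log d/n}$ under four moments; see also Lecué and Neirac (2023). Thresholding such an estimator again calls for $\gamma\delta\gtrsim s\sqrt{\log d/n}$.

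At $m=4$, (1.1) replaces the factor $K$ in this condition by logarithms, and replaces $q\sqrt{\log d}$ by the optimal $\sqrt{q\log d}+q$. It also yields the individual sets rather than their union.

Other work uses stronger distributional assumptions, under which weaker signals can suffice. This includes Amini and Wainwright (2009) and Deshpande and Montanari (2016) on Gaussian spiked models. Janková and van de Geer (2021) treat the first loading vector for sub-Gaussian data with a sparse inverse Hessian. The entrywise bounds of Agterberg and Sulam (2022) take selection consistency as a hypothesis.

Our procedure first scans the spectrum for sparse approximate eigenvectors, and then halves their errors repeatedly. It does not estimate the principal subspace, and this is why $s$ does not appear. It also avoids deflation, which can destroy sparsity (Kumar et al. (2026)).

Several ingredients are borrowed. The semidefinite relaxation of sparsity is due to d'Aspremont et al. (2007), and the residual constraints follow Candès and Tao (2007). Refinement in stages is in the spirit of Zhang (2013). Truncation for sparse PCA appears in Yang, Balasubramanian, and Liu (2017). Combining estimators tuned to different confidence levels, and proving lower bounds with rare large values, are ideas found in Devroye et al. (2016). Our bound for quadratic forms starts from the argument of Rudelson and Vershynin (2008).

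Section 2 describes the model and the procedure. Section 3 states the upper and lower bounds, and the Appendix contains the proofs.

## 2. Methodology

### 2.1. Sparse models

We write $\|\cdot\|$ for the Euclidean norm and $e_\ell$ for the coordinate vectors. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, for matrices as well as vectors. Constants denoted by $C$ or $c$, with or without subscripts, are positive and depend only on $m$.

Fix $m>2$ and $1\le K<d$. Let $\mathcal P$ be the class of centered distributions such that

$$
\max_\ell E|X_\ell|^m\le1,\qquad \lambda_1\le1, \tag{2.1}
$$

and, for $1\le j\le K$,

$$
\lambda_j-\lambda_{j+1}\ge\gamma,\qquad |\mathcal J(j)|\le q,\qquad \min_{\ell\in\mathcal J(j)}|\beta_{j\ell}|\ge\delta. \tag{2.2}
$$

The number 1 in (2.1) fixes the scale. Nothing is assumed about $\beta_{K+1},\dots,\beta_d$. We take $\gamma\le1$, since otherwise $\mathcal P$ is empty. We also take $q\delta^2\le1$, which loses nothing because (2.2) forces $|\mathcal J(j)|\le\delta^{-2}$.

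An example is the $M$-factor model of Lee, Lee, and Park (2012),

$$
X=\sum_{j=1}^M(\lambda_j-\sigma^2)^{1/2}\zeta_j\beta_j+\sigma\varepsilon. \tag{2.3}
$$

Here the $\zeta_j$ are i.i.d. and standardized, $\varepsilon$ is independent of them with mean zero and covariance $I$, and all $M$ loading vectors are $q$-sparse. The coordinates of $\varepsilon$ are uncorrelated but may be dependent.

Throughout, $0<\omega\le1/8$. Put

$$
a=\frac m{m-2},\qquad \alpha=\min\Big\{\frac12,\frac1a\Big\},\qquad \psi(x)=\Big(\frac{q^ax}{n}\Big)^{\alpha},
$$

so that $\rho=q^{-1/2}\psi(x_0)+\psi(x_1)$.

### 2.2. Covariance estimation

Controlling all $d$ variables requires heavy truncation, but the resulting bias is too large on the sets $\mathcal J(j)$. We therefore use two truncation levels.

Let $\mathrm{cl}_\tau$ project each entry of a vector or matrix onto $[-\tau,\tau]$. For $k=0,1$, put $p_k=x_k/n$, $\tau_k=p_k^{-1/m}$ and

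$$
S_k=n^{-1}\sum_{i=1}^n\mathrm{cl}_{\tau_k}(X^i)\,\mathrm{cl}_{\tau_k}(X^i)^\top .
$$

Our estimator is

$$
\hat\Sigma=S_0+\mathrm{cl}_\eta(S_1-S_0),\qquad \eta=2p_0^{1/a}.
$$

The second term corrects the bias of $S_0$, and is clipped at a known bound on that bias.

### 2.3. Numerical algorithm

Let $\mu=C_1q^{-1/2}\psi(x_0)$ and $\nu=C_1\psi(x_1)$, where $C_1$ is one plus the constant $C$ of Theorem 1 below. Write $H_\lambda=\hat\Sigma-\lambda I$ for $\lambda$ in the grid $\mathcal G=\{0,1/n,\dots,1\}$. Let $\mathcal Z(\lambda)$ be the set of positive semidefinite matrices $Z$ with $\operatorname{tr}Z=1$, $\|Z\|_1\le q$ and

$$
\operatorname{tr}(H_\lambda Z)\ge-\sqrt q\,\mu,\qquad \max_\ell\,(H_\lambda ZH_\lambda)_{\ell\ell}\le\mu^2,\qquad \sum_\ell\|H_\lambda Ze_\ell\|_\infty\le\sqrt q\,\mu. \tag{2.4}
$$

This defines the *convex version* of the procedure. The *search version* also requires $Z$ to have at most $q$ nonzero rows. Let $[v]_q$ keep the $q$ entries of $v$ of largest magnitude and set the others to zero.

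**[S1]** Let $\hat\lambda_1$ be the largest $\lambda\in\mathcal G$ with $\mathcal Z(\lambda)\neq\emptyset$. For $j=2,\dots,K$, let $\hat\lambda_j$ be the largest such $\lambda$ not exceeding $\hat\lambda_{j-1}-\gamma/2$.

**[S2]** Let $v_j$ be a leading unit eigenvector of any member of $\mathcal Z(\hat\lambda_j)$. Set $b_j=[v_j]_q$ and $h=1/20$.

**[S3]** Put $T_k=\{\ell:|b_{k\ell}|>\delta/2\}$ for $k\le K$. If $h<\delta/2$, go to [S4]. Otherwise, for each $k$, find $\lambda\in\mathcal G$ with $|\lambda-\hat\lambda_k|\le\gamma/4$ and $z\in\mathbb R^d$ such that

$$
\begin{gathered}\|z-b_k\|\le h,\qquad \|z-b_k\|_1\le\sqrt{2q}\,h,\qquad \|z_{T_k^c}\|_1\le 4h^2/\delta,\\ 1-h^2\le2b_k^\top z-\|b_k\|^2\le1,\end{gathered} \tag{2.5}
$$

and such that $y=H_\lambda z$ satisfies

$$
\|y\|_\infty\le\mu,\qquad \|y_{T_k}\|\le\nu+2\mu h/\delta,\qquad \max_{j\le K}|b_j^\top y|\le\nu+\sqrt{2q}\,\mu h. \tag{2.6}
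$$

After all $K$ problems are solved, replace each $b_k$ by the corresponding $[z]_q$, halve $h$, and repeat [S3].

**[S4]** Set $\hat{\mathcal J}(j)=T_j$. Refit the loadings under the constraints $\beta_{j\ell}=0$ for $\ell\notin\hat{\mathcal J}(j)$.

If a required solution does not exist, the output is arbitrary. In the convex version, selection takes $n+1$ semidefinite programs and $O(Kn\log(e/\delta))$ second-order cone programs, all of polynomial size. The search version differs only in [S1] and [S2], where it enumerates sets of $q$ variables.

## 3. Theoretical Properties

### 3.1. Oracle properties

We begin with the error $\Delta=\hat\Sigma-\Sigma$. Let $\mathcal U=\{u:\|u\|\le1,\ \|u\|_1\le\sqrt{2q}\}$. The point of the two truncation levels is that the bound in (d) below does not involve the dimension.

**Theorem 1.** *Assume (2.1) and $\psi(x_0)\le c$, with $c$ small enough. Let $u_1,\dots,u_K$ be fixed unit vectors whose supports $J_1,\dots,J_K$ have size at most $q$. With probability at least $1-\omega$,*

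(a) $\|\Delta\|_\infty\le C(x_0/n)^\alpha$;

(b) $\max_k\|\Delta u_k\|_\infty\le Cq^{-1/2}\psi(x_0)$;

(c) $\sup_{u\in\mathcal U}|u^\top\Delta u|\le C\psi(x_0)$;

(d) $\max_{j,k}\|(\Delta u_k)_{J_j}\|\le C\psi(x_1)$.

The main result follows. It holds at every sample size, so all parameters other than $m$ may vary with $n$.

**Theorem 2.** *There is a constant $C_0$ such that, if*

$$
\gamma\delta\ge C_0\Lambda\rho, \tag{3.1}
$$

*then for every distribution in $\mathcal P$ the search version has the following properties with probability at least $1-\omega$.*

(i) *$\hat{\mathcal J}(j)=\mathcal J(j)$ for all $1\le j\le K$.*

(ii) *The refitted loadings equal the oracle estimators, obtained by applying the same refitting rule with the true sets.*

*The convex version has these properties if, in addition,*

$$
2\gamma\ge C_0\,q\,(x_0/n)^\alpha. \tag{3.2}
$$

*Condition (3.2) follows from (3.1) if $m\le4$, or if $q^{2/(m-2)}\ge\log d$.*

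Part (ii) is an immediate consequence of (i). It applies to any refitting rule, including the constrained PCA that serves as the oracle in Lee, Lee, and Park (2012). Letting $\omega\to0$ gives the oracle property.

To compare with their theorem, fix $q$ and $\delta$ and take $\omega=1/d$. Then $\Lambda$ is bounded, and (3.1) reduces to

$$
\gamma\gtrsim(\log d/n)^{\min\{1/2,\,1-2/m\}}. \tag{3.3}
$$

With their moment assumption read as a uniform bound, (2.1) holds after rescaling, because $\lambda_1\le q\max_\ell\Sigma_{\ell\ell}$. Their gap condition (3.8) and $d=O(n^c)$ imply (3.3) for every $m>2$. We need neither spherical noise nor a bound on the total number of active variables. They remark that letting $K$ diverge would require further conditions, whereas (3.3) does not involve $K$.

The procedure uses $m,q,\delta,\gamma$ and the scale in (2.1). Conservative bounds on them may be used, provided those bounds satisfy (3.1). We do not study data-driven tuning.

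### 3.2. Necessary signal strength

Both terms of $\rho$ are needed, even within the factor model.

**Theorem 3.** *There is a constant $c_0$ with the following property. Suppose that $q\ge3$, $q\delta^2\le1/100$, $Kq\le d/2$ and $K\gamma\le c_0$. If $\gamma\delta<c_0\rho$, then every estimator of $(\mathcal J(1),\dots,\mathcal J(K))$ errs with probability greater than $\omega$ under some distribution in $\mathcal P$.*

*That distribution can be taken of the form (2.3), with Gaussian factors and $M\le K+2$, and with $M\le2$ when $K\le2$. If $\gamma\delta<c_0q^{-1/2}\psi(x_0)$, one can take $M=K$.*

With a single factor, the second term of $\rho$ can be dropped.

**Theorem 4.** *Let $K=1$ and $q<d/2$. If $\gamma\delta\ge Cq^{-1/2}\psi(x_0)$ with $C$ large enough, there is an estimator that equals $\mathcal J(1)$ with probability at least $1-\omega$ under every distribution in $\mathcal P$ of the form (2.3) with $M=1$.*

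For example, let $m=4$, $K=1$ and $\delta\asymp q^{-1/2}$, with $\gamma$ and $\omega$ fixed. The sample size required for selection is of order $q^2\log d$ with one factor. It is of order $q^2\log d+q^3$ with two factors, and this order also suffices for a general covariance matrix. The condition $\gamma\delta\gtrsim s\sqrt{\log d/n}$ asks for $q^3\log d$.

Two questions remain open. We have not determined the exact role of $\Lambda$ when $K\to\infty$ and $\delta\to0$ together. We also do not know whether (3.2) can be dispensed with in polynomial time when $m>4$ and $q$ diverges while staying below $(\log d)^{(m-2)/2}$.

## Appendix

### A.1. Proof of Theorem 1

We use the following consequence of Talagrand's inequality (Bousquet (2002)). Let $\|\cdot\|_*=\sup_{f\in\mathcal F}|f(\cdot)|$ for a family $\mathcal F$ of linear functionals on a finite-dimensional space. Let $\bar\xi$ be the mean of $n$ independent copies of $\xi$, where $\|\xi\|_*\le U$ and $\sup_fEf(\xi)^2\le v$. Then, with probability at least $1-e^{-x}$,

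$$
\|\bar\xi-E\xi\|_*\le2E\|\bar\xi-E\xi\|_*+C\big(\sqrt{vx/n}+Ux/n\big). \tag{A.1}
$$

For a Euclidean norm, including the absolute value and the Frobenius norm, we take $v\ge E\|\xi\|^2$. For $x\ge1$ the first term on the right is then absorbed by the second.

We apply (A.1) at most $3d^2$ times with $x=3x_0$, for (a)–(c), and at most $2K^2$ times with $x=3x_1$, for (d). The total failure probability is at most $5\omega^3\le\omega$.

Since $q^ap_1\le q^ap_0\le1$ and $1/a\ge\alpha$,

$$
q\tau_k^2p_k=qp_k^{1/a}\le\psi(x_k),\qquad k=0,1. \tag{A.2}
$$

Let $Y=\mathrm{cl}_{\tau_0}(X)$, $Y'=\mathrm{cl}_{\tau_1}(X)$ and $W=Y'Y'^\top-YY^\top$. As $P(|X_\ell|>\tau_k)\le p_k$, Hölder's inequality gives $\|\Sigma-ES_k\|_\infty\le2p_k^{1/a}$. Write

$$
\Delta=(S_0-ES_0)+D,\qquad D=\mathrm{cl}_\eta(\bar W)-(\Sigma-ES_0).
$$

The map $\mathrm{cl}_\eta$ is a contraction in each entry and fixes $\Sigma-ES_0$. Hence

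$$
|D_{\ell\ell'}|\le\min\big\{4p_0^{1/a},\ |\bar W_{\ell\ell'}-EW_{\ell\ell'}|+2p_1^{1/a}\big\}. \tag{A.3}
$$

By (A.2) and the first bound in (A.3), $D$ satisfies (a)–(c). By the second bound, its contribution to (d) is at most $\|(\bar W-EW)_{J_jJ_k}\|_F+2\psi(x_1)$. It remains to control this Frobenius norm and $S_0-ES_0$.

*The case $m\le4$.* For an entry of $S_0$, take $U=\tau_0^2$ and $v=\tau_0^{4-m}$ in (A.1). This gives (a). Parts (b) and (c) follow from (a), because $\psi(x_0)=qp_0^\alpha$.

The entries of both $YY^\top$ and $W$ are bounded in magnitude by those of $Y'Y'^\top$. For their $J_j\times J_k$ blocks in Frobenius norm, we may therefore take $U=q\tau_1^2$ and $v=q^2\tau_1^{4-m}$. This gives (d).

*The case $m>4$.* Put $\theta=2/(m-2)=a-1$, and define $m'$ by $1/m+1/m'=1/2$. On any probability space, Hölder's inequality gives

$$
\|fg\|_{L_2}\le\|f\|_{L_{m'}}\|g\|_{L_m},\qquad \|f\|_{L_{m'}}\le\|f\|_{L_2}^{1-\theta}\|f\|_{L_m}^{\theta}. \tag{A.4}
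$$

For $u\in\mathcal U$ we have $E(u^\top Y)^2\le1+4qp_0^{1/a}\le5$ and $\|u^\top Y\|_{L_m}\le\sqrt{2q}$. Thus

$$
E(u^\top Y)^2Y_\ell^2\le Cq^\theta,\qquad E(u^\top Y)^4\le Cq^a .
$$

Also, $|W_{\ell\ell'}|\le|X_\ell X_{\ell'}|$ and $P(W_{\ell\ell'}\ne0)\le2p_0$. Since $p_0\le q^{-a}$,

$$
E\|W_{J_jJ_k}\|_F^2\le q^2(2p_0)^{1-4/m}\le2q^a .
$$

Parts (a), (b) and (d) now follow from (A.1) and (A.2) with these choices.

| Part | $\xi$ | $v$ | $U$ |
|---|---|---|---|
| (a) | $Y_\ell Y_{\ell'}$ | $1$ | $\tau_0^2$ |
| (b) | $(u_k^\top Y)Y_\ell$ | $Cq^\theta$ | $\sqrt q\,\tau_0^2$ |
| (d) | $(u_k^\top Y)Y_{J_j}$ and $W_{J_jJ_k}$ | $Cq^a$ | $q\tau_1^2$ |

For (c), let $F=\sup_{u\in\mathcal U}|u^\top(S_0-ES_0)u|$. By (A.1) with $v=Cq^a$ and $U=2q\tau_0^2$, it suffices to prove $EF\le C\psi(x_0)$. Define

$$
|u|_p=\Big(n^{-1}\sum_i|u^\top Y^i|^p\Big)^{1/p},\qquad A=\max\Big\{\max_\ell|e_\ell|_m,\ \sup_{u\in\mathcal U}|u|_2\Big\}.
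$$

Let $G(u,w)=n^{-1/2}\sum_ig_i(u^\top Y^i)(w^\top Y^i)$, with independent standard normal $g_i$. We claim that, conditionally on the data,

$$
E_g\sup_{u\in\mathcal U}|G(u,u)|\le CA^2\sqrt{q^ax_0}. \tag{A.5}
$$

By homogeneity we may assume $A=1$.

First we construct nets by Maurey's method. Each $u\in\mathcal U$ is the mean of a random vector with values in $\{0,\pm\sqrt{2q}\,e_\ell\}$. Let $\bar u$ be the average of $4^k$ independent copies. The Marcinkiewicz–Zygmund inequality, applied for each $Y^i$ and averaged over $i$, gives $E|\bar u-u|_m^m\le C(2^{-k}\sqrt q)^m$.

The vector $\bar u$ lies in a fixed set of at most $(2d+1)^{4^k}$ points. Moving these points into $\mathcal U$ at most doubles the covering radius. We obtain maps $\pi_k:\mathcal U\to\mathcal U$, with at most that many values, such that

$$
|u-\pi_ku|_m\le r_k:=C2^{-k}\sqrt q .
$$

We may take $\pi_0=0$.

Put $h_k=\pi_{k+1}u-\pi_ku$ and $w_k=2u-\pi_ku-\pi_{k+1}u$. The quantity $G(u-\pi_ku,u-\pi_ku)$ tends to zero as $k\to\infty$, and telescoping it yields

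$$
G(u,u)=\sum_{k\ge0}G(h_k,w_k).
$$

The vector $h_k$ takes at most $(2d+1)^{5\cdot4^k}$ values. It satisfies $|h_k|_2\le2$ and $|h_k|_m\le2r_k$, so $|h_k|_{m'}\le2r_k^\theta$ by (A.4). The vector $w_k$ lies in

$$
\mathcal W_k=\{w:\|w\|_1\le4\sqrt{2q},\ |w|_m\le2r_k\}.
$$

For a fixed value $h$ of $h_k$, let $\Phi_h=\sup_{w\in\mathcal W_k}|G(h,w)|$. By (A.4),

$$
E_g\Phi_h\le4\sqrt{2q}\,E_g\max_\ell|G(h,e_\ell)|\le Cr_k^\theta\sqrt{qx_0},
$$

and $\Phi_h$ is a $4r_k^{1+\theta}$-Lipschitz function of $(g_i)$. Gaussian concentration then gives

$$
E_g\max_h\Phi_h\le Cr_k^\theta\sqrt{qx_0}+Cr_k^{1+\theta}2^k\sqrt{x_0}\le C2^{-k\theta}\sqrt{q^ax_0}.
$$

Summing over $k$ proves (A.5).

The variables $p_0|Y_\ell^i|^m$ lie in $[0,1]$ and have mean at most $p_0$. Hence $E\exp(x_0|e_\ell|_m^m)\le\exp\{(e-1)x_0\}$, and Jensen's inequality gives $E\max_\ell|e_\ell|_m^m\le e$. Since $\sup_{\mathcal U}|u|_2^2\le5+F$, we get $EA^2\le7+EF$. Gaussian symmetrization and (A.5) now give

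$$
EF\le C\psi(x_0)(7+EF).
$$

As $F$ is bounded and $\psi(x_0)\le c$, it follows that $EF\le C\psi(x_0)$. ∎

### A.2. Proof of Theorem 2

Put $\epsilon=C_1/C_0$. Since $\gamma\le1$ and $\sqrt q\,\delta\le1\le\Lambda$, condition (3.1) gives $\psi(x_0)\le\gamma/C_0$ and

$$
\Lambda(\mu+\nu)\le\epsilon\gamma\delta,\qquad \Lambda\sqrt q\,\mu\le\epsilon\gamma. \tag{A.6}
$$

Choose $C_0$ so large that Theorem 1 applies and $\epsilon\le10^{-6}$.

If $m\le4$, then $q(x_0/n)^\alpha=\psi(x_0)$, so (3.2) holds. If $m>4$ and $q^{a-1}\ge\log d$, then $x_0\le2q^{a-1}x_1$. In that case $q\sqrt{x_0/n}\le\sqrt{2q}\,\psi(x_1)\le2\gamma/C_0$, which is again (3.2).

We work on the event of Theorem 1 with $u_j=\beta_j$. Both $q^{-1/2}\psi(x_0)$ and $\psi(x_1)$ are at least $1/n$. Therefore $1/n\le\epsilon\gamma$ and, for $j,k\le K$,

$$
\|\Delta\beta_k\|_\infty\le\mu-\frac1n,\qquad \|(\Delta\beta_k)_{\mathcal J(j)}\|\le\nu-\frac1n,\qquad \sup_{u\in\mathcal U}|u^\top\Delta u|\le\sqrt q\,\mu. \tag{A.7}
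$$

Moreover, $|\operatorname{tr}(\Delta Z)|\le2\epsilon\gamma$ for every $Z\in\mathcal Z(\lambda)$. In the search version this follows from the last bound in (A.7). In the convex version it follows from Theorem 1(a) and (3.2).

We need two elementary facts. If $\lambda_k$ is closest to $\lambda$ among $\lambda_1,\dots,\lambda_K$, then $|\lambda_j-\lambda|\ge\gamma|j-k|/2$ for $j\le K$. Also, $|\beta_{j\ell}|\le\beta_{j\ell}^2/\delta$ for $j\le K$. Consequently,

$$
\sum_{j\le K,\,j\ne k}\frac1{|\lambda_j-\lambda|}\le\frac{4\log(eK)}\gamma,\qquad \max_\ell\sum_{j\le K}|\beta_{j\ell}|\le\frac1\delta. \tag{A.8}
$$

*Step 1: the scan.* If $j\le K$ and $|\lambda-\lambda_j|\le1/n$, then $\|H_\lambda\beta_j\|_\infty\le\mu$. Hence $\beta_j\beta_j^\top\in\mathcal Z(\lambda)$.

Conversely, let $\lambda\ge\lambda_K-\gamma/2$ and $Z\in\mathcal Z(\lambda)$. The numbers $w_j=\beta_j^\top Z\beta_j$, $j\le d$, are nonnegative and sum to one. For $j\le K$, the second constraint in (2.4) and $\|Z\|_1\le q$ give

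$$
|\lambda_j-\lambda|\sqrt{w_j}\le\|Z^{1/2}H_\lambda\beta_j\|+\|Z^{1/2}\Delta\beta_j\|\le2\sqrt q\,\mu .
$$

We also have

$$
|\lambda_j-\lambda|w_j=|\beta_j^\top(H_\lambda-\Delta)Z\beta_j|\le\sum_\ell|\beta_{j\ell}|\big(\sqrt q\,\|H_\lambda Ze_\ell\|_\infty+\mu\|Ze_\ell\|_1\big).
$$

We combine each of these with the corresponding part of (A.8). In the first we treat the closest eigenvalue separately, and in the second we use the third constraint in (2.4). By (A.6),

$$
\sum_{j\le K}|\lambda_j-\lambda|w_j\le\min\Big\{2\sqrt q\,\mu+\frac{16q\mu^2\log(eK)}\gamma,\ \frac{2q\mu}\delta\Big\}\le3\epsilon\gamma .
$$

The first constraint in (2.4) gives $\sum_{j\le d}(\lambda_j-\lambda)w_j\ge-3\epsilon\gamma$. Only indices $j\le K$ can have $\lambda_j>\lambda$, so

$$
\sum_{j\le d}|\lambda_j-\lambda|w_j\le9\epsilon\gamma .
$$

Thus $|\lambda_k-\lambda|\le9\epsilon\gamma$ for some $k$. Here $k\le K$, because $\lambda-\lambda_{K+1}\ge\gamma/2$. All other eigenvalues are at distance at least $\gamma/2$ from $\lambda$, so $w_k\ge1-18\epsilon$.

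The second eigenvalue of $Z$ is at most $1-w_k$. Its leading unit eigenvector $v$ therefore satisfies $(v^\top\beta_k)^2\ge2w_k-1$. For a suitable sign of $\beta_k$, this gives $\|v-\beta_k\|^2\le72\epsilon\le40^{-2}$.

It follows by induction that $|\hat\lambda_j-\lambda_j|\le9\epsilon\gamma$ for all $j\le K$. Indeed, a grid point nearest to $\lambda_j$ is eligible in [S1], so $\hat\lambda_j\ge\lambda_j-1/n$. For $j>1$ we also have $\hat\lambda_j\le\lambda_{j-1}-\gamma/4$. The only eigenvalue that can lie within $9\epsilon\gamma$ of $\hat\lambda_j$ is then $\lambda_j$.

Since $[v]_q$ is a best $q$-sparse approximation to $v$,

$$
\|[v]_q-\beta_j\|\le2\|v-\beta_j\|\qquad\text{for all } v\in\mathbb R^d,\ j\le K. \tag{A.9}
$$

Fixing the signs of the $\beta_j$, we conclude that $\max_j\|b_j-\beta_j\|\le1/20$ after [S2].

*Step 2: refinement.* Suppose that $\max_j\|b_j-\beta_j\|\le h$, where $\delta/2\le h\le1/20$. Then $\|b_j-\beta_j\|_1\le\sqrt{2q}\,h$. Fix $k$ and write $T=T_k$.

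Every $\ell\in T\setminus\mathcal J(k)$ has $|b_{k\ell}-\beta_{k\ell}|>\delta/2$. Every $\ell\in\mathcal J(k)\setminus T$ has $\delta\le|\beta_{k\ell}|\le2|b_{k\ell}-\beta_{k\ell}|$. Hence

$$
|T\setminus\mathcal J(k)|\le4h^2/\delta^2,\qquad \|(\beta_k)_{T^c}\|_1\le4h^2/\delta .
$$

Also, $2b_k^\top\beta_k-\|b_k\|^2=1-\|b_k-\beta_k\|^2$. So $z=\beta_k$ satisfies (2.5). By (A.7), the vector $y=\Delta\beta_k+t\beta_k$ satisfies (2.6) whenever $|t|\le1/n$. The problem in [S3] is therefore feasible.

Let $(\lambda,z)$ be any solution. Put $g=z-\beta_k$ and $c_j=\beta_j^\top g$ for $j\le d$. Both $z$ and $\beta_k$ satisfy (2.5), so

$$
\|g\|\le2h,\qquad \|g\|_1\le2\sqrt{2q}\,h,\qquad \|g_{T^c}\|_1\le8h^2/\delta,\qquad |b_k^\top g|\le h^2/2 .
$$

In particular, $g/(2h)\in\mathcal U$ and $|c_k|\le3h^2$. Any $y$ satisfying (2.6) has

$$
\max_{j\le K}|\beta_j^\top y|\le\nu+2\sqrt{2q}\,\mu h,\qquad |g^\top y|\le2h\nu+12\mu h^2/\delta .
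$$

Now consider

$$
f:=(\Sigma-\lambda I)z=H_\lambda z-\Delta\beta_k-\Delta g .
$$

The preceding bounds apply to $H_\lambda z$ and $\Delta\beta_k$, and (A.7) applies to $\Delta g$. With (A.6) and $\delta\le2h$, we get

$$
\Gamma:=\max_{j\le K}|\beta_j^\top f|\le2\nu+6\sqrt{2q}\,\mu h\le13\epsilon\gamma h/\Lambda,
$$

$$
|g^\top f|\le4h\nu+24\mu h^2/\delta+4\sqrt q\,\mu h^2\le36\epsilon\gamma h^2 .
$$

We have $|\lambda-\lambda_k|\le\gamma/2$, and $\beta_j^\top f=(\lambda_j-\lambda)c_j$ for every $j\ne k$. By (A.8),

$$
\sum_{j\le K}|c_j|\le\min\Big\{3h^2+\frac{4\Gamma\log(eK)}\gamma,\ \frac{2\sqrt{2q}\,h}\delta\Big\}\le3\Lambda h .
$$

Among the indices $j\neq k$, the difference $\lambda_j-\lambda$ is positive exactly when $j<k$. Therefore

$$
\begin{aligned}
\frac\gamma2\sum_{j\ne k}c_j^2\le\sum_{j\ne k}|\lambda_j-\lambda|c_j^2
&=2\sum_{j<k}c_j\beta_j^\top f+c_k\beta_k^\top f-g^\top f\\
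&\le6\Lambda h\Gamma+|g^\top f|\le114\,\epsilon\gamma h^2 .
\end{aligned}
$$

Thus $\|g\|^2\le228\epsilon h^2+9h^4\le h^2/16$. By (A.9), the updated $b_k$ is within $h/2$ of $\beta_k$.

The bound $\max_j\|b_j-\beta_j\|\le h$ therefore persists until $h<\delta/2$. At that point $T_j=\mathcal J(j)$ for all $j$, which proves (i) and (ii). ∎

### A.3. Proof of Theorem 3

Suppose that $P_0,\dots,P_N\in\mathcal P$ have distinct collections of supports, and that some estimator errs with probability at most $\omega$ under each. For some $i\ge1$, it returns the answer belonging to $P_i$ with probability at most $\omega/N$ under $P_0$. The data-processing inequality for the Kullback–Leibler divergence gives

$$
n\max_i\mathrm{KL}(P_i,P_0)\ge(1-\omega)\log(N/\omega)-\log2\ge\tfrac12\log(N/\omega). \tag{A.10}
$$

We apply this to two families, built in the same way.

*The construction.* We choose matrices $0\preceq A_i\preceq I$ and symmetric random vectors $V_i$ such that

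$$
\operatorname{var}(V_i)-\operatorname{var}(V_0)=A_i-A_0,\qquad \operatorname{var}(V_i)\preceq I,\qquad \max_\ell E|V_{i\ell}|^m\le2^{m+1}. \tag{A.11}
$$

Let $G\sim N(0,I+A_0-\operatorname{var}V_0)$ be independent of $V_i$. Let $P_i$ be the law of $(G+V_i)/L$, where $L=L(m)$ is large enough for (2.1). Its covariance matrix is $(I+A_i)/L^2$.

Since $\operatorname{var}G=A_i+(I-\operatorname{var}V_i)$, the vector $G+V_i$ is the sum of a $N(0,A_i)$ vector and independent noise with covariance $I$. So $P_i$ has the form (2.3) with Gaussian factors. The law of $G$ does not depend on $i$, and hence $\mathrm{KL}(P_i,P_0)\le\chi^2(V_i,V_0)$.

Put $g=L^2\gamma$, and take $c_0$ so small that $Kg\le1/6$. Let $r=2\lfloor(q-1)/2\rfloor$, so that $q/2\le r\le q-1$. For a number $0<\phi\le1/12$, specified below, define

$$
b=\begin{cases}1/4,&m\ge4,\\3\phi,&m<4,\end{cases}\qquad p=(b/r)^a,\qquad R=\sqrt{b/p},\qquad \kappa=\phi/b .
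$$

Then $b\le1/4$, $p\le1/8$, $\kappa\le1/3$, and

$$
p(R/\sqrt r)^m=1,\qquad p\kappa^2\le C\phi^{1/\alpha}q^{-a}.
$$

In both families, each coordinate of $V_i$ is bounded by $2R/\sqrt r$ and is nonzero with probability at most $2p$. This gives the moment bound in (A.11). We shall also have $\chi^2(V_i,V_0)\le7p\kappa^2$. Then (A.10) forces

$$
\phi\ge c\,\psi(\log(N/\omega)). \tag{A.12}
$$

*The first family.* Let $u=r^{-1/2}\sum_{\ell\le r}e_\ell$, $t=2\delta$ and $\phi=gt\sqrt r$. Let $B$ be diagonal, with entries $3g,6g,\dots,3(K-1)g$ in the last $K-1$ places and zero elsewhere. Index the alternatives by $i\in\mathcal I=\{r+1,\dots,d-K+1\}$, so that $N\ge d/2$. Set

$$
A_0=B+guu^\top,\qquad A_i=B+g(u+te_i)(u+te_i)^\top .
$$

These matrices have rank $K$, and the resulting covariance matrices satisfy (2.2). The set $\mathcal J(K)$ is $\{1,\dots,r\}$ under $P_0$ and gains the index $i$ under $P_i$.

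Let $V_i=0$ with probability $1-p$. Otherwise let $V_i=\pm R(u+\xi/\sqrt r)$ with an independent fair sign, where $\xi$ is supported on $\mathcal I$ and has independent entries. These entries are uniform on $\{-1,0,1\}$, except that under alternative $i$,

$$
P(\xi_i=\pm1)=\frac13+\frac{\kappa'\pm\kappa}2,\qquad P(\xi_i=0)=\frac13-\kappa',\qquad \kappa'=\kappa t\sqrt r\le\kappa .
$$

The change in $\operatorname{var}(V_i)$ is

$$
b\kappa r^{-1/2}(ue_i^\top+e_iu^\top)+b\kappa'r^{-1}e_ie_i^\top=A_i-A_0 .
$$

Also $\operatorname{var}(V_i)\preceq3bI$ and $\chi^2(V_i,V_0)\le6p\kappa^2$. So (A.12) gives $\gamma\delta\ge cq^{-1/2}\psi(x_0)$.

*The second family.* On a block of $r+1$ coordinates, let $u$ be as above, $w=r^{-1/2}\sum_{\ell\le r}(-1)^\ell e_\ell$ and $e=e_{r+1}$. These three vectors are orthonormal. For $t\in\{0,8\delta\}\subset[0,1/2]$, put

$$
x=2u+tw,\qquad y=w+e,\qquad Q_t=xx^\top+yy^\top .
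$$

The Gram matrix of $x$ and $y$ has rows $(4+t^2,t)$ and $(t,2)$. Its eigenvalues are $s_1\in[4,5]$ and $s_2\in[1,2]$. Let $z=t/(s_1-2)\in[t/3,t/2]$. On the span of $u,w,e$, the matrix $Q_t$ has eigenvalues $s_1,s_2,0$, with eigenvectors

$$
2u+(t+z)w+ze,\qquad -2zu+(1-zt)w+e,\qquad -(t/2)u+w-e .
$$

Each has norm at most $5/2$, and its first $r$ entries are at least $3/(8\sqrt r)$ in magnitude. When $t=8\delta$ we also have $2z/5\ge\delta$. Thus all nonzero normalized loadings are at least $\delta$ in magnitude. The first eigenvector involves the last coordinate exactly when $t\neq0$.

Take $\lfloor K/3\rfloor+1$ disjoint blocks, numbered $k=0,1,\dots$. On block $k$, let $A_0$ equal

$$
g\{Q_0+6k(uu^\top+ww^\top+ee^\top)\},
$$

and let $A_0$ vanish elsewhere. An alternative replaces $Q_0$ by $Q_{8\delta}$ in one of the $N=\lceil K/3\rceil$ highest-numbered blocks.

All these matrices have rank $M=3\lfloor K/3\rfloor+2\ge K$ and norm at most $6Kg\le1$. Their nonzero eigenvalues are separated from each other and from zero by at least $g$. So (2.2) holds. Each alternative changes a different one of the first $K$ supports.

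Now put $t=8\delta$ and $\phi=gt$. The blocks of $V_i$ are independent, and $V_i$ vanishes outside them. An unchanged block gives mass $p/3$ to each of the three symmetric pairs

$$
\pm R(u+w),\qquad \pm R(u-w),\qquad \pm Rw,
$$

and is zero otherwise. In the changed block, the three masses are $p(1/3+\kappa)$, $p(1/3-\kappa)$ and $p(1/3+\kappa t)$. The covariance of this block changes by

$$
b\kappa\{2(uw^\top+wu^\top)+tww^\top\}=g(Q_t-Q_0).
$$

The covariance of every block has trace at most $2b$, so (A.11) holds. Finally,

$$
\chi^2(V_i,V_0)=3p\kappa^2(2+t^2)+\frac{p^2\kappa^2t^2}{1-p}\le7p\kappa^2 .
$$

Since $N\ge K/3$ and $\omega\le1/8$, (A.12) gives $\gamma\delta\ge c\,\psi(x_1)$.

An estimator that succeeds on both families therefore requires $\gamma\delta\ge c\rho$. The first family alone gives the assertion for $M=K$. ∎

### A.4. Proof of Theorem 4

Split the sample into halves, and use $\omega/2$ in place of $\omega$ on each. Apply [S1] and [S2] of the search version to the first half. Step 1 of Section A.2 does not involve $\nu$, and here $\Lambda=1$. It is therefore valid under the present hypothesis. After normalization it gives a $q$-sparse unit vector $b$ with $|b^\top\beta_1|\ge9/10$.

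Compute $\hat\Sigma$ from the second half, and let $\hat\sigma^2$ be the median of its diagonal, in analogy with the noise estimator of Lee, Lee, and Park (2012). More than half of the diagonal entries of $\Sigma$ equal $\sigma^2$, so $|\hat\sigma^2-\sigma^2|\le\|\Delta\|_\infty$.

Put $y=(\hat\Sigma-\hat\sigma^2I)b$. Apply Theorem 1(a) and (b) conditionally on the first half, with $u_1=b$. Since $(x_0/n)^\alpha\le q^{-1/2}\psi(x_0)$,

$$
\big\|y-(\lambda_1-\sigma^2)(b^\top\beta_1)\beta_1\big\|_\infty\le\|\Delta b\|_\infty+\|\Delta\|_\infty\le\gamma\delta/4
$$

when the constant in the hypothesis is large enough. As $\lambda_1-\sigma^2\ge\gamma$, the set $\{\ell:|y_\ell|>\gamma\delta/2\}$ equals $\mathcal J(1)$. ∎
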